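\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\mbf}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\CC}{\mathbb C}
\newcommand{\CN}{\mathcal N_{\mathbb C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\Li}{Li}

\begin{document}
\onecolumn
\title{Sharp Variance Bounds for MIMO Gauss-Markov Rayleigh Fading Channels and the Worst-Case Dispersion for $N_T\le N_R$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
When the receiver knows the fading, the capacity of a multiple-input multiple-output (MIMO) Gauss-Markov Rayleigh fading channel does not depend on the memory factor $\alpha$. The speed at which the fading averages out does. We ask how slow this averaging can be, for a given $\alpha<1$, over all spatial covariance matrices and all signal-to-noise ratios. Let $r$ be the smaller of the numbers $N_T$ and $N_R$ of transmit and receive antennas. We prove that the autocovariance of the instantaneous mutual information at lag $k$ has supremum $r^2\Li_2(\alpha^{k})$, where $\Li_2$ is the dilogarithm. This gives the exact worst-case variance of the information density of i.i.d. Gaussian inputs at every block-length. For $N_T\le N_R$ and error probabilities below $1/2$, we prove that the supremum of the channel dispersion is
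\[
r+r^2\sum_{j\ge1}\frac{1+\alpha^j}{j^2(1-\alpha^j)}.
\]
For $N_T>N_R$, we determine it to within $r(1-r/N_T)$. We also show that the centered mutual information of a single use of any Rayleigh or Rician MIMO channel is dominated, in the convex order, by $r$ times the centered logarithm of an exponential random variable.
\end{abstract}

\section{Introduction}
A link with a latency constraint cannot wait arbitrarily long for the fading to average out. Its rate must stay below the ergodic capacity by a margin that depends on the fluctuations of the information density. These fluctuations depend on the signal-to-noise ratio (SNR) and on the covariance of the gains, and it is useful to know what margin suffices for all of them.

Ezzine, Wiese, Deppe and Boche \cite{source} studied multiple-input multiple-output (MIMO) Gauss-Markov Rayleigh fading with memory factor $\alpha$, an arbitrary spatial covariance matrix $\mbf K$, and channel state information at the receiver (CSIR). They showed that the capacity is that of memoryless fading \cite{telatar}. Their main technical step bounds the autocovariance of the instantaneous mutual information at lag $k$ by $c'\alpha^{k/2}$ \cite[Lemmas 4 and 9]{source}. With the constants of their proof, the resulting bound on the variance of the information density grows like the square of the SNR and like $(1-\alpha)^{-3/2}$. This suggests a question: \emph{for a given memory factor, which channels of this family average out most slowly, and how slowly do they do so?}

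Earlier exact results concern particular fading laws. The channel dispersion \cite{ppv} has been studied for scalar stationary fading \cite{pv}, for isotropic MIMO block fading \cite{collins} and for discrete channels with Markov states \cite{tomamichel}. Variance formulas for the mutual information are available for Kronecker correlation \cite{shin} and for spatial multiplexing over correlated subcarriers \cite{mckay}. Bounds based on the Poincar\'e--Nash inequality or on concentration of measure \cite{hachem,chen} depend on the SNR or on the structure of the gains. For arbitrary $\mbf K$, the distributional inequalities for polynomials in \cite{carbery,nsv} imply that the mutual information of one channel use has variance $O(r^2)$, where $r$ is the smaller number of antennas. They do not give the sharp constant. We are not aware of an earlier solution of the extremal problem, even for $\alpha=0$.

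We show that the worst case is approached when $r$ parallel links fade in unison and the SNR tends to infinity. This holds for the autocovariance at every lag, for the variance of the information density at every block-length, and for every convex function of the centered mutual information of one channel use. If $N_T\le N_R$ and the error probability is below $1/2$, it also holds for the dispersion of optimal codes. The proofs use the fact that the mutual information is a plurisubharmonic function of the gains with logarithmic growth.

\textit{Paper Outline:} Section \ref{sec:model} contains the model and the results. Section \ref{sec:disp} proves the dispersion theorem from two sharp inequalities, which are established in Sections \ref{sec:cov} and \ref{sec:cx}. Section \ref{sec:concl} lists what remains open. Two auxiliary lemmas are proved in the Appendix.

\textit{Notation:} Information is measured in nats. The standard normal distribution function is $\Phi$, Euler's constant is $\gamma$, and $\Li_2(x)=\sum_{j\ge1}x^j/j^2$. We set $0^0=1$ and $x^+=\max(x,0)$. The proper complex Gaussian law is $\CN(\bs\mu,\mbf K)$. Throughout, $\bs g\sim\CN(\bs 0,\mbf I)$ and $g\sim\CN(0,1)$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable or of a function of $\bs g$. The positive semi-definite order is $\preceq$. For a function $u$ on $\CC^d$ we write $\partial_k=\partial/\partial z_k$, $\bar\partial_k=\partial/\partial\bar z_k$ and $\Delta u=\sum_k\partial_k\bar\partial_ku$.

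\section{Channel Model, Definitions and Results}\label{sec:model}
\subsection{Channel Model}
As in \cite{source}, the input $\bs t_i\in\CC^{N_T}$ and the output $\bs z_i\in\CC^{N_R}$ are related by
\begin{equation}
\bs z_i=\mbf G_i\bs t_i+\bs\xi_i,\qquad
\mbf G_i=\sqrt\alpha\,\mbf G_{i-1}+\sqrt{1-\alpha}\,\mbf W_i,\qquad 0\le\alpha<1. \label{model}
\end{equation}
The vectors $\vect(\mbf G_1),\vect(\mbf W_2),\vect(\mbf W_3),\dots$ are i.i.d. $\CN(\bs0,\mbf K)$ with $\mbf K\ne\mbf0$. The noise vectors are i.i.d. $\CN(\bs0,\sigma^2\mbf I)$. The gains, the noise and the input are mutually independent, and the receiver observes $\mbf G^n$ together with the output. We put
\[
r=\min(N_R,N_T),\qquad\varrho=\sqrt\alpha .
\]

For an input covariance matrix $\mbf Q\succeq\mbf0$, let $\mbf H_i=\sigma^{-1}\mbf G_i\mbf Q^{1/2}$ and
\[
L_i=\ln\det(\mbf I+\mbf H_i\mbf H_i^H),\qquad\phi(\mbf Q)=\E[L_1],\qquad m(i,k)=\cov(L_i,L_k).
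\]
We also need
\[
\mbf B=\E\big[\mbf H_1^H(\mbf I+\mbf H_1\mbf H_1^H)^{-1}\mbf H_1\big],\qquad\tau=\tr\mbf B .
\]
We have $\mbf0\preceq\mbf B\preceq\mbf I$ and $0\le\tau\le r$. The number $\tau=\frac{d}{dt}\phi(e^t\mbf Q)|_{t=0}$ is the multiplexing gain at the given SNR. Finally, $\imath_n=i(\bs T^n;\bs Z^n,\mbf G^n)$ denotes the information density for the inputs $\bs T_i=\mbf Q^{1/2}\bs X_i$, where the $\bs X_i$ are i.i.d. $\CN(\bs0,\mbf I)$.

\subsection{Properties of the Gain Sequence and of the Information Density}
Let $d=\rank\mbf K$. Then $\mbf G_i$ is the image under a fixed linear map of a vector $\bs g_i\sim\CN(\bs0,\mbf I_d)$. The $\bs g_i$ form a stationary reversible Markov chain with transition operator
\[
\mathsf Tf(\bs z)=\E f(\varrho\bs z+\sqrt{1-\alpha}\,\bs g).
\]
This is the Ornstein--Uhlenbeck operator, so
\begin{equation}
\|\mathsf Tf\|_2\le\varrho\|f\|_2\qquad\text{whenever }\E f(\bs g)=0. \label{gap}
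\end{equation}

\begin{lemma}\label{lem:dens}
We have $\imath_n=\sum_{i=1}^n(L_i+D_i)$, where the $D_i$ are conditionally independent given $\mbf G^n$. The conditional law of $D_i$ is that of $\sum_{j=1}^r\sqrt{\kappa_{ij}}\,(e_j-e_j')$. Here $e_j,e_j'$ are independent standard exponential variables, and the $\kappa_{ij}\in[0,1)$ are functions of $\mbf G_i$ with $\E\sum_j\kappa_{ij}=\tau$. Moreover,
\begin{align}
\var(\imath_n)&=2n\tau+\sum_{i,k=1}^nm(i,k), \label{varid}\\
\E[L_i+D_i\mid\bs X^n]&=\phi(\mbf Q)+\bs X_i^H\mbf B\bs X_i-\tau. \label{condmean}
\end{align}
\end{lemma}
\begin{proof}
Put $\bs\eta_i=\bs\xi_i/\sigma$. Taking the ratio of the Gaussian densities, as in \cite[Lemmas 7 and 16]{source}, gives the decomposition with
\[
D_i=(\mbf H_i\bs X_i+\bs\eta_i)^H(\mbf I+\mbf H_i\mbf H_i^H)^{-1}(\mbf H_i\bs X_i+\bs\eta_i)-\|\bs\eta_i\|^2 .
\]
Averaging over $\bs\eta_i$ and $\mbf G_i$ yields \eqref{condmean}.

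Let $s_{ij}$ be the singular values of $\mbf H_i$ and let $\kappa_{ij}=s_{ij}^2/(1+s_{ij}^2)$. In the singular bases, $D_i$ is a sum of $r$ independent forms $|\sqrt\kappa\,X+\sqrt{1-\kappa}\,\eta|^2-|\eta|^2$. Each has trace $0$ and determinant $-\kappa$, and hence eigenvalues $\pm\sqrt\kappa$. This gives the conditional law. The conditional mean of $D_i$ is therefore $0$ and its conditional variance is $2\sum_j\kappa_{ij}$, which proves \eqref{varid}.
\end{proof}

\subsection{Codes, Capacity and Dispersion}
\begin{definition}
An $(n,M,\epsilon)$-code consists of $M$ codewords satisfying $\sum_{i=1}^n\|\bs t_i\|^2\le nP$ and a decoder that observes $(\bs Z^n,\mbf G^n)$. The error probability of each codeword, averaged over the gains and the noise, is at most $\epsilon$. The largest such $M$ is denoted by $M^*(n,\epsilon)$.
\end{definition}
By \cite[Theorem 1]{source}, the capacity is $C=\max\{\phi(\mbf Q):\mbf Q\succeq\mbf0,\ \tr\mbf Q\le P\}$.
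\begin{definition}
For $0<\epsilon<1/2$, let $a_\epsilon=-\Phi^{-1}(\epsilon)>0$. The $\epsilon$-dispersion of the channel is
\[
V_\epsilon(\mbf K,P)=\limsup_{n\to\infty}\frac1n\left(\frac{(nC-\ln M^*(n,\epsilon))^+}{a_\epsilon}\right)^2 .
\]
\end{definition}
Thus the back-off from capacity at block-length $n$ is at most $a_\epsilon\sqrt{V_\epsilon/n}+o(n^{-1/2})$.

\subsection{Main Results}
In all suprema below, $N_R$, $N_T$, $\alpha$ and $\sigma$ are fixed. Define
\[
S(\alpha)=\sum_{k\in\mathbb Z}\Li_2(\alpha^{|k|})=\sum_{j\ge1}\frac{1+\alpha^j}{j^2(1-\alpha^j)} .
\]
Then $S(0)=\pi^2/6$. By dominated convergence, $(1-\alpha)S(\alpha)\to2\zeta(3)=2\sum_jj^{-3}$ as $\alpha\to1$.

\begin{theorem}\label{thm:disp}
For $0\le\alpha<1$ and $0<\epsilon<1/2$, the channel \eqref{model} with CSIR satisfies
\[
r^2S(\alpha)+r\ \le\ \sup_{\mbf K,P}V_\epsilon(\mbf K,P)\ \le\ r^2S(\alpha)+2r-\frac{r^2}{N_T}.
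\]
In particular, if $N_T\le N_R$, the supremum equals $N_T^2S(\alpha)+N_T$.
\end{theorem}
For all numbers of antennas, the worst-case dispersion is therefore asymptotic to $2\zeta(3)r^2/(1-\alpha)$ as $\alpha\to1$. The next theorem is the sharp form of \cite[Lemmas 4 and 9]{source}.

\begin{theorem}\label{thm:cov}
For the channel \eqref{model}, all $\mbf Q\succeq\mbf0$ and all $i,k$, including $i=k$,
\begin{equation}
\frac{\tau^2}{\rank\mbf K}\,\alpha^{|i-k|}\ \le\ m(i,k)\ \le\ r\tau\,\Li_2(\alpha^{|i-k|}). \label{covbound}
\end{equation}
Furthermore, $\sup_{\mbf K,\mbf Q}m(i,k)=r^2\Li_2(\alpha^{|i-k|})$, and for every $n$,
\begin{equation}
\sup_{\mbf K,\mbf Q}\var\Big(\frac{\imath_n}{n}\Big)=\frac{2r}n+\frac{r^2}{n^2}\sum_{i,k=1}^n\Li_2(\alpha^{|i-k|})\ \le\ \frac{2r+r^2S(\alpha)}n. \label{varsup}
\end{equation}
\end{theorem}

For one channel use, the comparison extends to all convex functions, and a line-of-sight component is allowed.

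\begin{theorem}\label{thm:cx}
Let $\mbf G$ be an $N_R\times N_T$ matrix with $\vect(\mbf G)\sim\CN(\bs\mu,\mbf K)$, and let $L=\ln\det(\mbf I+\sigma^{-2}\mbf G\mbf Q\mbf G^H)$ with $\mbf Q\succeq\mbf0$. Put $Y=\ln|g|^2+\gamma$, so that $\E Y=0$. For every convex $F:\mathbb R\to\mathbb R$,
\begin{equation}
\E F(L-\E L)\le\E F(rY). \label{cx}
\end{equation}
The right-hand side is the supremum of the left-hand side over $\mbf K$ and $\mbf Q$, already for $\bs\mu=\bs0$.
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:cx}, we have $\Pb[L\le\E L-\delta]\le e^{1-\gamma-\delta/r}$ for all $\delta>0$. For the channel \eqref{model}, with $p=(1+\varrho)/(1-\varrho)$ and $-1/(pr)<s<1$,
\[
\frac1n\ln\E\, e^{s(\imath_n-n\phi(\mbf Q))}\le\gamma rs+\frac1p\ln\Gamma(1+prs)-r\ln(1-s^2).
\]
\end{corollary}
The right-hand side is $O(s^2)$ near $s=0$. Hence $\imath_n/n$ concentrates exponentially fast, at a rate that depends neither on $\mbf K$ nor on the SNR.

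\begin{remark}
Every statement of sharpness is proved with the same family of channels:
\begin{equation}
\mbf G_i=\sigma g_i\mbf J,\qquad\mbf Q=q\,\mbf J^H\mbf J,\qquad P=rq,\qquad q\to\infty. \label{extremal}
\end{equation}
Here $(g_i)$ is the scalar Gauss-Markov chain, and $\mbf J$ is the $N_R\times N_T$ matrix with $\mbf I_r$ in its upper left corner and zeros elsewhere. For this family, $L_i=r\ln(1+q|g_i|^2)$.
\end{remark}

\section{Proof of Theorem \ref{thm:disp}}\label{sec:disp}
We use Theorems \ref{thm:cov} and \ref{thm:cx}, whose proofs do not depend on this section.

\subsection{Direct Proof}
We follow the usual approach of restricting Gaussian codewords to a thin power shell.

\subsubsection{The variance on the shell}
Since $\phi$ is monotone, there is a maximizer $\mbf Q$ with $\tr\mbf Q=P$. As $\mbf K\ne\mbf0$, we have $C>0$ and $\tau>0$. Let $\mbf A$ be Hermitian with $\tr(\mbf Q\mbf A)=0$. The matrix $\mbf Q^{1/2}(\mbf I+t\mbf A)\mbf Q^{1/2}$ is admissible for small $|t|$, and the derivative of $\phi$ along it at $t=0$ is $\tr(\mbf B\mbf A)$. This derivative vanishes for all such $\mbf A$, so
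\[
\mbf B=\lambda\mbf Q,\qquad\lambda=\tau/P .
\]
Put $E_i=\|\bs T_i\|^2-P$ and $R_i=L_i+D_i-C-\lambda E_i$. Then
\[
\imath_n=nC+\sum_iR_i+\lambda\sum_iE_i .
\]
By \eqref{condmean}, $\E[R_i\mid\bs X^n]=0$, so the two sums are uncorrelated. Since $\var(E_i)=\tr\mbf Q^2$, \eqref{varid} gives
\[
V:=\lim_{n\to\infty}\frac1n\var\Big(\sum_iR_i\Big)=m(1,1)+2\sum_{k\ge2}m(1,k)+2\tau-\tr\mbf B^2 .
\]
We have $\tau^2/N_T\le\tr\mbf B^2\le\tau$, and $2\tau-\tau^2/N_T$ is increasing on $[0,N_T]$. Theorem \ref{thm:cov} therefore yields
\begin{equation}
0<V\le r^2S(\alpha)+2r-r^2/N_T. \label{Vbound}
\end{equation}

\subsubsection{The code}
The Gordin--Lif\v sic theorem \cite{gordin} states the following. If $(\omega_i)$ is a stationary ergodic Markov chain with transition operator $\mathsf P$, and $f=h-\mathsf Ph$ for some $h\in L^2$, then $n^{-1/2}\sum_{i\le n}f(\omega_i)$ converges in law to a centered normal variable whose variance is the limit of the variances.

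By \eqref{gap}, the transition operator of $\omega_i=(\bs g_i,\bs X_i,\bs\xi_i)$ has norm at most $\varrho<1$ on centered functions. The theorem thus applies to every centered $f\in L^2$. By the Cram\'er--Wold device, $n^{-1/2}\sum R_i$ and $n^{-1/2}\sum E_i$ converge jointly to independent normal variables with variances $V$ and $\tr\mbf Q^2$.

Fix $\delta>0$ and $x>a_\epsilon$. The event $\mathcal E_n=\{-\delta\sqrt n\le\sum E_i\le0\}$ has a positive limiting probability, and the power constraint holds on it. Use the law of $\bs T^n$ given $\mathcal E_n$ as the input law. The output density is then at most $1/\Pb[\mathcal E_n]$ times the original one. Hence the new information density satisfies
\[
\imath_n'\ge\imath_n+\ln\Pb[\mathcal E_n]\ge nC+\sum_iR_i-\lambda\delta\sqrt n+\ln\Pb[\mathcal E_n].
\]
Feinstein's lemma \cite[Lemma 5]{source} provides a code of any size $M$ with maximal error probability at most $\Pb[\imath_n'\le\ln(nM)\mid\mathcal E_n]+1/n$. Choose
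\[
M=\Big\lfloor n^{-1}\,\Pb[\mathcal E_n]\exp\big(nC-x\sqrt{nV}-\lambda\delta\sqrt n\big)\Big\rfloor .
\]
The error probability is then at most $\Pb[\sum R_i\le-x\sqrt{nV}\mid\mathcal E_n]+1/n$, which tends to $\Phi(-x)<\epsilon$. Letting $\delta\to0$ and $x\to a_\epsilon$ gives $V_\epsilon(\mbf K,P)\le V$. With \eqref{Vbound}, this completes the direct proof.

\subsection{Converse Proof}
Consider the family \eqref{extremal}. Dividing the output by $\sigma$, we may assume $\sigma=1$. Only the first $r$ inputs reach the receiver, and the outputs beyond the first $r$ are independent noise. It therefore suffices to treat the channel $\bs z_i=g_i\bs t_i+\bs\xi_i$ on $\CC^r$, allowing randomized decoders. By concavity of the logarithm, $C=r\,\E\ln(1+q|g|^2)$.

Fix $0<V<r^2S(\alpha)+r$. We will show that $V_\epsilon\ge V$ when $q$ is large. Let $v(z)=(1+q|z|^2)^{-1}$ and $\lambda=\E[|g|^2v(g)]$. For $\bs t\in\CC^r$, define
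\begin{equation}
\Lambda_i(\bs t)=L_i+v(g_i)\|g_i\bs t+\bs\xi_i\|^2-\|\bs\xi_i\|^2,\qquad\text{so that}\quad\E\Lambda_i(\bs t)=C+\lambda(\|\bs t\|^2-P). \label{Lambda}
\end{equation}
The variance of $\sum_i\Lambda_i(\bs t_i)$ depends on the codeword. We first show that at high SNR no codeword can reduce it appreciably.

\begin{lemma}\label{lem:varlow}
There are $q$ and $n_0$ such that $\var\big(\sum_{i=1}^n\Lambda_i(\bs t_i)\big)\ge nV$ for all $n\ge n_0$ and all $\bs t_1,\dots,\bs t_n\in\CC^r$.
\end{lemma}
\begin{proof}
Given $g^n$, the $\Lambda_i(\bs t_i)$ are independent. Each is the sum of a constant, a term linear in $\bs\xi_i$, and $-(1-v(g_i))\|\bs\xi_i\|^2$. The last two terms are uncorrelated, so the conditional variance is at least $r(1-v(g_i))^2$. The conditional mean is $L_i+b_iv(g_i)-b_i$, where $b_i=r-\|\bs t_i\|^2/q$. With $U=\sum L_i$ and $U'=\sum b_iv(g_i)$, we obtain
\begin{equation}
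\var\Big(\sum_i\Lambda_i(\bs t_i)\Big)\ge nr\,\E(1-v(g))^2+\var(U)-\frac{\cov(U,U')^2}{\var(U')}. \label{split}
\end{equation}
The last term is omitted if all $b_i$ vanish.

Below, the implied constants depend only on $r$ and $\alpha$. The integral of $v^{3/2}$ over the plane is $2\pi/q$. H\"older's inequality thus gives $\|v\|_{3/2}=O(q^{-2/3})$ and $\sup\mathsf Tv=O(q^{-2/3})$. By Theorem \ref{thm:cx}, $\|L_i-\E L_i\|_3=O(1)$, so $\cov(L_i,v(g_i))=O(q^{-2/3})$. For $k\ne i$, reversibility and \eqref{gap} give
\[
|\cov(L_k,v(g_i))|\le\|L_k-\E L_k\|_2\;\varrho^{|i-k|-1}\sup\mathsf Tv .
\]
Summing over $k$ and applying the Cauchy--Schwarz inequality in $i$, we find
\[
\cov(U,U')^2\le O(q^{-4/3})\,n\sum_ib_i^2 .
\]

The function $v$ is rotation invariant. The expansion \eqref{mehler} below therefore gives $\cov(v(g_i),v(g_k))=\sum_{j\ge1}v_j\alpha^{j|i-k|}$, with $v_j\ge0$ and $\sum v_j=\var v(g)$. The Toeplitz matrix $(\beta^{|i-k|})$ has symbol at least $(1-\beta)/(1+\beta)$. Hence
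\[
\var(U')\ge\frac{1-\alpha}{1+\alpha}\,\var v(g)\sum_ib_i^2 .
\]
For large $q$, we have $\var v(g)\ge\frac14\Pb[|g|^2\le1/q]-O(q^{-4/3})\ge1/(8q)$. The last term of \eqref{split} is therefore $O(nq^{-1/3})$, uniformly in the $b_i$.

Finally, $\var(U)/n\to m(1,1)+2\sum_{k\ge2}m(1,k)$ as $n\to\infty$. As $q\to\infty$, this limit tends to $r^2S(\alpha)$, by \eqref{covlimit} below, \eqref{covbound} and dominated convergence. Also $\E(1-v(g))^2\to1$. The lemma follows.
\end{proof}

Fix this $q$. To handle codewords with large peaks, we compare the channel density $W$ with the product $f$ of the densities
\[
\Big(1-\frac1n\Big)\CN\big(\bs0,(1+q|g_i|^2)\mbf I\big)+\frac1n\,\CN\big(\bs0,(1+nP|g_i|^2)\mbf I\big),\qquad i=1,\dots,n.
\]
Splitting each decoding region according to whether $W\le e^\theta f$ gives the standard bound \cite{verduhan,ppv}: every $(n,M,\epsilon)$-code satisfies
\begin{equation}
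\epsilon\ge\min_{\bs t^n}\Pb\Big[\ln\frac Wf\le\theta\ \Big|\ \bs t^n\Big]-\frac{e^\theta}M, \label{meta}
\end{equation}
where the minimum is over the codewords.

For a codeword $\bs t^n$, let $\mathcal H=\{i:\|\bs t_i\|^2>\ln^2n\}$. Put $\bs t_i'=\bs0$ for $i\in\mathcal H$ and $\bs t_i'=\bs t_i$ otherwise. For $i\notin\mathcal H$ we keep only the first component of the mixture, and for $i\in\mathcal H$ only the second. For $n\ge2$, this gives
\[
\ln\frac Wf\le2+\sum_{i=1}^n\Lambda_i(\bs t_i')+\Omega,\qquad
\Omega=\sum_{i\in\mathcal H}\Big[\ln n+r\ln(1+nP|g_i|^2)+\frac{\|g_i\bs t_i+\bs\xi_i\|^2}{1+nP|g_i|^2}-\Lambda_i(\bs0)\Big].
\]
Since $\|\bs t_i\|^2\le nP$, we have $\E|\Omega|=O(|\mathcal H|\ln n)$. By Markov's inequality, $\Omega\le\lambda|\mathcal H|\ln^2n$ outside an event of probability $O(1/\ln n)$, uniformly in the codeword. On the other hand, \eqref{Lambda} and the power constraint give
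\[
\sum_i\E\Lambda_i(\bs t_i')\le nC-\lambda|\mathcal H|\ln^2n .
\]
Outside that event, therefore,
\[
\ln\frac Wf\le nC+2+\Sigma_n,\qquad\Sigma_n=\sum_i\big(\Lambda_i(\bs t_i')-\E\Lambda_i(\bs t_i')\big).
\]

Each summand of $\Sigma_n$ has $L^4$ norm $O(\ln^2n)$, and $\var\Sigma_n\ge nV$ by Lemma \ref{lem:varlow}. By Lemma \ref{lem:clt} in the Appendix, $\Sigma_n/\sqrt{\var\Sigma_n}$ is asymptotically standard normal along every sequence of codewords. Let $0<x<a_\epsilon$ and $\theta=nC+2-x\sqrt{nV}$. Applying this to the minimizers in \eqref{meta}, we get $e^\theta/M\ge\Phi(-x)-\epsilon-o(1)$. Since $\Phi(-x)>\epsilon$,
\[
\ln M^*(n,\epsilon)\le nC-x\sqrt{nV}+O(1).
\]
Letting $x\to a_\epsilon$ gives $V_\epsilon\ge V$. This completes the converse proof.

\section{Proof of Theorem \ref{thm:cov}}\label{sec:cov}
\subsection{Upper Bound for the Mean Laplacian}
Let $\mathcal U_r$ be the class of functions
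\[
u(\bs z)=\ln\Big(1+\sum_j|p_j(\bs z)|^2\Big),
\]
in any number of complex variables, where the $p_j$ are finitely many holomorphic polynomials of degree at most $r$. This class is closed under complex affine substitutions. Its members are smooth, have polynomially bounded derivatives, and satisfy
\begin{equation}
0\le u(\bs z)\le r\ln(1+\|\bs z\|^2)+\text{const}. \label{growth}
\end{equation}
As logarithms of sums of squared moduli of holomorphic functions, they are plurisubharmonic. That is, the matrix $\bs\Theta=(\partial_k\bar\partial_lu)_{k,l}$ is positive semi-definite everywhere.

By the Cauchy--Binet formula, $\det(\mbf I+\mbf H\mbf H^H)$ is $1$ plus the sum of the squared moduli of the minors of $\mbf H$ of orders $1,\dots,r$. Hence $\ln\det(\mbf I+\mbf H(\bs z)\mbf H(\bs z)^H)$ belongs to $\mathcal U_r$ whenever $\mbf H(\bs z)$ is an $N_R\times N_T$ matrix that is affine in $\bs z$.

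The next lemma is a Gaussian form of Lelong's monotonicity formula \cite{lelong}.

\begin{lemma}\label{lem:lap}
If $u\in\mathcal U_r$, then $\E\,\Delta u(\bs x+\sqrt s\,\bs g)\le r/s$ for all $\bs x$ and all $s>0$.
\end{lemma}
\begin{proof}
Let $\psi(t)=\E u(\bs x+e^{t/2}\bs g)$. For fixed $\bs g$, the function $\zeta\mapsto u(\bs x+\zeta\bs g)$ is subharmonic, so its mean over the circle $|\zeta|=e^{t/2}$ is convex in $t$. The law of $\bs g$ is invariant under multiplication by a phase, so $\psi$ is convex. By \eqref{growth}, $\psi(t)\le rt+\text{const}$ for $t\ge0$. Hence $\psi'\le r$ everywhere. The heat equation gives $\psi'(\ln s)=s\,\E\Delta u(\bs x+\sqrt s\,\bs g)$.
\end{proof}

\subsection{Bounds for $m(i,k)$}
For $0\le\beta\le1$, let $\bs g^{(\beta)}=\sqrt\beta\,\bs g+\sqrt{1-\beta}\,\tilde{\bs g}$, where $\tilde{\bs g}$ is an independent copy of $\bs g$. Let $f$ be smooth with polynomially bounded derivatives. Its expansion in complex Hermite polynomials and Mehler's formula \cite{janson} give
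\begin{equation}
\E\big[f(\bs g)\overline{f(\bs g^{(\beta)})}\big]=\sum_{a,b}\beta^{(|a|+|b|)/2}\,\frac{|\E\,\partial^a\bar\partial^bf(\bs g)|^2}{a!\,b!}, \label{mehler}
\end{equation}
where $a$ and $b$ run over all multi-indices. If $f(e^{\mathrm i\theta}\bs z)=f(\bs z)$ for all real $\theta$, only the terms with $|a|=|b|$ remain.

We have $L_i=u(\bs g_i)$ for some $u\in\mathcal U_r$. This $u$ has the phase invariance above, because $\mbf H_i$ is linear in $\bs g_i$. Therefore
\[
m(i,k)=\sum_{j\ge1}c_j\,\alpha^{j|i-k|},\qquad c_j=\sum_{|a|=|b|=j}\frac{|\E\,\partial^a\bar\partial^bu(\bs g)|^2}{a!\,b!}.
\]
Now apply \eqref{mehler} to each entry of $\bs\Theta$ and add the results. The term of $c_j$ indexed by $(a,b)$ acquires the weight $\sum_{k,l}a_kb_l=j^2$, so
\[
h(\beta):=\E\tr\big[\bs\Theta(\bs g)\bs\Theta(\bs g^{(\beta)})\big]=\sum_{j\ge1}j^2c_j\,\beta^{j-1}.
\]
Since $\int_0^y\beta^{j-1}\ln(y/\beta)\,d\beta=y^j/j^2$, it follows that
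\begin{equation}
m(i,k)=\int_0^yh(\beta)\ln\frac y\beta\,d\beta,\qquad y=\alpha^{|i-k|}. \label{integral}
\end{equation}

For positive semi-definite matrices, the trace of the product is at most the product of the traces. We condition on $\bs g$ and apply Lemma \ref{lem:lap} with $\bs x=\sqrt\beta\,\bs g$ and $s=1-\beta$. As $\Delta u\ge0$, we obtain for $\beta<1$
\[
h(\beta)\le\E\Big[\Delta u(\bs g)\;\E\big[\Delta u(\bs g^{(\beta)})\mid\bs g\big]\Big]\le\frac r{1-\beta}\,\E\Delta u(\bs g)=\frac{r\tau}{1-\beta}.
\]
The last step uses $\E\Delta u(\bs g)=\frac d{dt}\E u(e^{t/2}\bs g)|_{t=0}=\tau$. Substituting in \eqref{integral} proves the upper bound in \eqref{covbound}. The lower bound follows from $c_j\ge0$ and $c_1=\tr[(\E\bs\Theta)^2]\ge\tau^2/d$.

\subsection{Sharpness}
For the family \eqref{extremal}, $d=1$ and $\Theta(z)=rq(1+q|z|^2)^{-2}$. This function has integral $\pi r$ and concentrates at the origin as $q\to\infty$. For $\beta<1$, the density of $(g,g^{(\beta)})$ is bounded and continuous, and its value at the origin is $\pi^{-2}(1-\beta)^{-1}$. Hence $h(\beta)\to r^2/(1-\beta)$. Dominated convergence in \eqref{integral} gives
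\begin{equation}
\lim_{q\to\infty}m(i,k)=r^2\Li_2(\alpha^{|i-k|})\qquad\text{for all }i,k. \label{covlimit}
\end{equation}
Also $\tau\to r$. Together with \eqref{varid} and \eqref{covbound}, this proves \eqref{varsup} and completes the proof of Theorem \ref{thm:cov}.

\begin{remark}
Only the joint law of $\mbf G_i$ and $\mbf G_k$ was used. Suppose that they are jointly proper Gaussian with mean zero, common covariance $\mbf K$ and cross-covariance $c\mbf K$, where $c\in\CC$. By phase invariance, \eqref{covbound} then holds with $|c|^2$ in place of $\alpha^{|i-k|}$. This covers stationary higher-order Gauss-Markov models with scalar coefficients.
\end{remark}

\section{Proof of Theorem \ref{thm:cx} and Corollary \ref{cor}}\label{sec:cx}
The matrix $\mbf G$ is an affine function of a standard complex Gaussian vector. For \eqref{cx}, it therefore suffices to show that
\begin{equation}
\E F\big(u(\bs g)-\E u(\bs g)\big)\le\E F(rY)\qquad\text{for all }u\in\mathcal U_r. \label{cxu}
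\end{equation}
Every convex function on $\mathbb R$ is an increasing limit of convex Lipschitz functions. By monotone convergence and scaling, we may assume that $F$ is $1$-Lipschitz.

\subsection{One Complex Variable}
Let $u\in\mathcal U_r$ be defined on $\CC$, and let $\nu$ be the positive measure with density $\pi^{-1}\partial\bar\partial u$. Lemma \ref{lem:lap} says that $\int e^{-|a|^2/s}\nu(da)\le r$ for all $s>0$. Hence $\nu(\CC)\le r$. Put
\[
\ell_a(z)=\ln|z-a|^2-\E\ln|g-a|^2,\qquad w(z)=\int\ell_a(z)\,\nu(da).
\]
By Lemma \ref{lem:rice} in the Appendix, $\E|\ell_a(g)|\le\E|Y|$. Thus $w$ is locally integrable and $\E w(g)=0$. Since $\partial\bar\partial\ell_a=\pi\delta_a$, Weyl's lemma shows that $u-w$ agrees almost everywhere with a harmonic function.

Averaging over the phase of $g$ gives
\[
\E\ln|g-a|^2=\E\ln\max(|g|^2,|a|^2)\ge\ln(1+|a|^2)-c_0,
\]
where $c_0=\ln2-\E\ln\min(|g|^2,1)$. Together with $|z-a|^2\le(1+|z|^2)(1+|a|^2)$, this yields $\ell_a(z)\le\ln(1+|z|^2)+c_0$. Hence
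\[
u(z)-w(z)\ge-r\ln(1+|z|^2)-rc_0 .
\]
A harmonic function on the plane with such a lower bound is constant. It follows that $u(g)-\E u(g)=w(g)$ almost surely. By Jensen's inequality and Lemma \ref{lem:rice},
\[
\E F(w(g))\le\frac1r\int\E F(r\ell_a(g))\,\nu(da)+\Big(1-\frac{\nu(\CC)}r\Big)F(0)\le\E F(rY).
\]

\subsection{Reduction to One Variable}
The idea of reducing to lines while keeping one integral fixed is the localization method of Lov\'asz and Simonovits \cite{lovasz}. A complex form of Eldan's stochastic localization \cite{eldan} was used by Klartag \cite{klartag}. Here we carry out the reduction by a maximum principle, within the class of complex Gaussian laws.

Let $u\in\mathcal U_r$ be defined on $\CC^d$, and let $u_0=u-\E u(\bs g)$. Fix $\eta>0$. For $\bs x\in\CC^d$ and $\mbf0\preceq\mbf A\preceq\mbf I$, define
\begin{align*}
I_1(\bs x,\mbf A)&=\E\,u_0(\bs x+\mbf A^{1/2}\bs g),\qquad I_2(\bs x,\mbf A)=\E\,F\big(u_0(\bs x+\mbf A^{1/2}\bs g)\big),\\
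\Psi(\bs x,\mbf A)&=I_2-\eta^{-1}I_1^2-\eta\big(\|\bs x\|^2+2\tr\mbf A\big).
\end{align*}
The function $\Psi$ is continuous. By \eqref{growth}, it tends to $-\infty$ as $\|\bs x\|\to\infty$, uniformly in $\mbf A$. It therefore attains its maximum.

\begin{lemma}\label{lem:rank}
Every maximizer $(\bs x,\mbf A)$ of $\Psi$ satisfies $\rank\mbf A\le1$.
\end{lemma}
\begin{proof}
Suppose that $\rank\mbf A\ge2$. The map $\bs e\mapsto\sum_ke_k\partial_kI_1(\bs x,\mbf A)$, with derivatives taken in $\bs x$, is complex linear. So it vanishes at some unit vector $\bs e$ in the range of $\mbf A$. Choose $t_0>0$ with $\mbf A\succeq t_0\bs e\bs e^H$, and consider the admissible pairs
\[
(\bs x+\zeta\bs e,\ \mbf A-t\bs e\bs e^H),\qquad\zeta\in\CC,\quad0\le t<t_0 .
\]
On this family, each of $I_1$ and $I_2$ has the form $\E f(\zeta+\sqrt{t_0-t}\,g)$ for a continuous $f$ of at most logarithmic growth. Both are therefore smooth in $(\zeta,t)$ and are annihilated by $\mathcal D=\partial_t+\partial_\zeta\bar\partial_\zeta$.

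At $(\zeta,t)=(0,0)$, the choice of $\bs e$ gives $\mathcal D(I_1^2)=2|\partial_\zeta I_1|^2=0$. Moreover,
\[
\mathcal D\big(\|\bs x+\zeta\bs e\|^2+2\tr\mbf A-2t\big)=-1 .
\]
Thus $\mathcal D\Psi=\eta>0$ at $(0,0)$. But maximality implies $\partial_t\Psi\le0$ and $\partial_\zeta\bar\partial_\zeta\Psi\le0$ there, a contradiction.
\end{proof}

At a maximizer, $\bs x+\mbf A^{1/2}\bs g$ therefore has the law of $\bs x+g\bs y$ for some $\bs y\in\CC^d$. We apply the one-variable case to $z\mapsto u(\bs x+z\bs y)$ and to the convex function $F(I_1+\cdot)$. This gives
\[
I_2\le\E F(I_1+rY)\le\E F(rY)+|I_1| .
\]
Since $|I_1|-I_1^2/\eta\le\eta/4$, we have $\max\Psi\le\E F(rY)+\eta/4$. On the other hand, $\Psi(\bs0,\mbf I)=\E F(u_0(\bs g))-2\eta d$. Letting $\eta\to0$ proves \eqref{cxu}.

For the family \eqref{extremal}, $L-r\ln q=r\ln(q^{-1}+|g|^2)$. Hence $L-\E L\to rY$ almost surely and in $L^1$. For any convex $F$, Fatou's lemma applied to $F$ minus an affine minorant shows that the bound is approached. This completes the proof of Theorem \ref{thm:cx}.

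\begin{remark}
Let $f\ne0$ be a holomorphic polynomial of degree at most $r$ in any number of variables. Applying \eqref{cxu} to $\ln(1+q|f|^2)$ and letting $q\to\infty$ shows that \eqref{cxu} also holds for $\ln|f|^2$. In particular,
\[
\E|f(\bs g)|^{2t}\le e^{\gamma rt}\,\Gamma(1+rt)\,\exp\big(t\,\E\ln|f(\bs g)|^2\big),\qquad t>-1/r,
\]
with equality for $f=z_1^r$. This is a sharp complex Gaussian counterpart of the moment comparisons in \cite{carbery,nsv}.
\end{remark}

\subsection{Proof of Corollary \ref{cor}}
The convex function $F(y)=(1-(y+\delta)/r)^+$ dominates the indicator of $\{y\le-\delta\}$. Since $\Pb[Y\le y]\le e^{y-\gamma}$, Theorem \ref{thm:cx} gives
\[
\Pb[L\le\E L-\delta]\le\E(1-\delta/r-Y)^+=\int_{-\infty}^{1-\delta/r}\Pb[Y\le y]\,dy\le e^{1-\gamma-\delta/r}.
\]

For the second claim, we use the known decoupling inequality $\E\prod_{i=1}^nf(\bs g_i)\le\|f\|_p^n$ for $f\ge0$, cf. \cite{klein}. It is trivial for $\varrho=0$. For $\varrho>0$, Nelson's theorem \cite{nelson} says that $\mathsf T$ is a contraction from $L^{1+\varrho}$ to $L^{1+1/\varrho}$. H\"older's inequality then gives $\|f\,\mathsf Th\|_{1+\varrho}\le\|f\|_p\|h\|_{1+\varrho}$, and iterating from $h=1$ yields the inequality.

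By Lemma \ref{lem:dens}, $\E[e^{sD_i}\mid\mbf G^n]=\prod_j(1-s^2\kappa_{ij})^{-1}\le(1-s^2)^{-r}$. Hence
\[
\E\,e^{s(\imath_n-n\phi(\mbf Q))}\le(1-s^2)^{-rn}\big(\E\,e^{ps(L_1-\E L_1)}\big)^{n/p}.
\]
The claim follows from Theorem \ref{thm:cx} and $\E e^{tY}=e^{\gamma t}\Gamma(1+t)$.

\section{Conclusion}\label{sec:concl}
For MIMO Gauss-Markov Rayleigh fading with CSIR, the memory factor and the smaller number of antennas determine the worst-case variance of the information density of i.i.d. Gaussian inputs. When $N_T\le N_R$ and $\epsilon<1/2$, they also determine the worst-case dispersion. Both suprema are approached by parallel links with a common gain at high SNR.

Two questions remain open. For $N_T>N_R$, the bounds of Theorem \ref{thm:disp} differ by $r(1-r/N_T)$. In addition, Theorem \ref{thm:cx} concerns one channel use, and for $\alpha>0$ we do not know whether $\sum_i(L_i-\E L_i)$ is dominated in the convex order by $r\sum_i(\ln|g_i|^2+\gamma)$. A positive answer would give the sharp form of the moment generating function bound in Corollary \ref{cor}.

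\appendix
\subsection{Auxiliary Lemmas}
\begin{lemma}\label{lem:rice}
For every $a\in\CC$ and every convex Lipschitz function $F$,
\[
\E F\big(\ln|g-a|^2-\E\ln|g-a|^2\big)\le\E F(Y).
\]
\end{lemma}
\begin{proof}
Let $a\ne0$ and $b=\E\ln|g-a|^2$. The density of $|g-a|^2$ is $f_1(x)=e^{-x-|a|^2}I_0(2|a|\sqrt x)$, where $I_0$ is the modified Bessel function. Let $f_2$ be the exponential density under which $\ln x$ has mean $b$. Under $f_2$, the variable $\ln x-b$ has the law of $Y$.

We have $I_0(2\sqrt y)=\prod_k(1+4y/j_k^2)$, where the $j_k$ are the positive zeros of the Bessel function $J_0$. Hence $\ln(f_1/f_2)$ is strictly concave, and $\{f_1>f_2\}$ is a nonempty interval $(x_1,x_2)$. If $x_1=0$ or $x_2=\infty$, one law would strictly dominate the other stochastically, which contradicts the equality of the logarithmic means. So $0<x_1<x_2<\infty$.

Let $A(x)$ be the affine function of $\ln x$ that agrees with $F(\ln x-b)$ at $x_1$ and $x_2$. Then $\int A\,(f_1-f_2)\,dx=0$. By convexity, $F(\ln x-b)-A(x)$ is nonpositive on $(x_1,x_2)$ and nonnegative elsewhere. Therefore
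\[
\int F(\ln x-b)(f_1-f_2)\,dx=\int\big(F(\ln x-b)-A(x)\big)(f_1-f_2)\,dx\le0. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:clt}
For $1\le i\le n$, let $Y_{n,i}$ be a centered real function of $(g_i,\bs\xi_i)$. Suppose that $\max_i\|Y_{n,i}\|_4=O(\ln^2n)$ and that $s_n^2=\var(\sum_iY_{n,i})\ge cn$ for some $c>0$ and all large $n$. Then $s_n^{-1}\sum_iY_{n,i}$ converges in law to a standard normal variable.
\end{lemma}
\begin{proof}
We use Bernstein's blocking method. Let $A$ depend only on the indices up to $i$, and let $A'$ depend only on the indices from $k>i$ onward. The Markov property and \eqref{gap} give
\begin{equation}
|\E[AA']-\E A\,\E A'|\le\varrho^{k-i}\|A\|_2\|A'\|_2. \label{mix}
\end{equation}
Split $\{1,\dots,n\}$ into blocks of length $\lceil n^{1/4}\rceil$ separated by gaps of length $\ell=\lceil\ln^2n\rceil$. The last piece may be shorter. By \eqref{mix}, the sum over the gaps has variance $O(n^{3/4}\ln^6n)=o(s_n^2)$ and can be discarded.

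Let $B_j$ be the block sums. Since $\varrho^\ell$ decays faster than every power of $n$, \eqref{mix} gives $\sum_j\var(B_j)=(1+o(1))s_n^2$. It also shows that the characteristic function of $\sum_jB_j$ differs from the product of those of the $B_j$ by at most $n\varrho^\ell\to0$. Finally, Minkowski's inequality gives
\[
\sum_j\E B_j^4=O(n^{7/4}\ln^8n)=o(s_n^4).
\]
Lyapunov's central limit theorem, applied to independent copies of the $B_j$, completes the proof.
\end{proof}

\begin{thebibliography}{00}
\bibitem{source} R. Ezzine, M. Wiese, C. Deppe and H. Boche, ``A single-letter capacity formula for MIMO Gauss-Markov Rayleigh fading channels,'' arXiv:2207.13357, 2022.
\bibitem{telatar} E. Telatar, ``Capacity of multi-antenna Gaussian channels,'' Eur. Trans. Telecommun., vol. 10, pp. 585--595, 1999.
\bibitem{ppv} Y. Polyanskiy, H. V. Poor and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' IEEE Trans. Inf. Theory, vol. 56, no. 5, pp. 2307--2359, 2010.
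\bibitem{pv} Y. Polyanskiy and S. Verd\'u, ``Scalar coherent fading channel: Dispersion analysis,'' in Proc. IEEE Int. Symp. Inf. Theory, 2011.
\bibitem{collins} A. Collins and Y. Polyanskiy, ``Coherent multiple-antenna block-fading channels at finite blocklength,'' arXiv:1704.06962, 2017.
\bibitem{tomamichel} M. Tomamichel and V. Y. F. Tan, ``Second-order coding rates for channels with state,'' arXiv:1305.6789, 2013.
\bibitem{shin} H. Shin, M. Z. Win, J. H. Lee and M. Chiani, ``On the capacity of doubly correlated MIMO channels,'' arXiv:cs/0509075, 2005.
\bibitem{mckay} M. R. McKay, P. J. Smith, H. A. Suraweera and I. B. Collings, ``On the mutual information distribution of OFDM-based spatial multiplexing: Exact variance and outage approximation,'' arXiv:0712.0042, 2007.
\bibitem{hachem} W. Hachem, O. Khorunzhiy, P. Loubaton, J. Najim and L. Pastur, ``A new approach for capacity analysis of large dimensional multi-antenna channels,'' arXiv:cs/0612076, 2006.
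\bibitem{chen} Y. Chen, A. J. Goldsmith and Y. C. Eldar, ``Backing off from infinity: Performance bounds via concentration of spectral measure for random MIMO channels,'' arXiv:1312.2574, 2013.
\bibitem{carbery} A. Carbery and J. Wright, ``Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$,'' Math. Res. Lett., vol. 8, pp. 233--248, 2001.
\bibitem{nsv} F. Nazarov, M. Sodin and A. Volberg, ``The geometric Kannan--Lov\'asz--Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions,'' St. Petersburg Math. J., vol. 14, pp. 351--366, 2003.
\bibitem{gordin} M. I. Gordin and B. A. Lif\v sic, ``The central limit theorem for stationary Markov processes,'' Soviet Math. Dokl., vol. 19, pp. 392--394, 1978.
\bibitem{verduhan} S. Verd\'u and T. S. Han, ``A general formula for channel capacity,'' IEEE Trans. Inf. Theory, vol. 40, no. 4, pp. 1147--1157, 1994.
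\bibitem{lelong} P. Lelong and L. Gruman, Entire Functions of Several Complex Variables. Springer, 1986.
\bibitem{janson} S. Janson, Gaussian Hilbert Spaces. Cambridge University Press, 1997.
\bibitem{lovasz} L. Lov\'asz and M. Simonovits, ``Random walks in a convex body and an improved volume algorithm,'' Random Structures Algorithms, vol. 4, pp. 359--412, 1993.
\bibitem{eldan} R. Eldan, ``Thin shell implies spectral gap up to polylog via a stochastic localization scheme,'' Geom. Funct. Anal., vol. 23, pp. 532--569, 2013.
\bibitem{klartag} B. Klartag, ``Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets,'' J. Geom. Anal., vol. 28, pp. 2008--2027, 2018.
\bibitem{klein} A. Klein, L. J. Landau and D. S. Shucker, ``Decoupling inequalities for stationary Gaussian processes,'' Ann. Probab., vol. 10, pp. 702--708, 1982.
\bibitem{nelson} E. Nelson, ``The free Markoff field,'' J. Funct. Anal., vol. 12, pp. 211--227, 1973.
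\end{thebibliography}
\end{document}
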